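\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[mathscr]{eucal}

\newtheorem{thm}{Theorem}[section]
\newtheorem{clm}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\bbA}{\mathbb A}
\newcommand{\bbB}{\mathbb B}
\newcommand{\bbW}{\mathbb W}
\newcommand{\bbZ}{\mathbb Z}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\calJ}{\mathscr J}
\newcommand{\calI}{\mathscr I}
\newcommand{\vV}{\mathcal V}
\newcommand{\vU}{\mathcal U}
\newcommand{\pr}{\mathrm{pr}}
\DeclareMathOperator{\Pol}{Pol}

\begin{document}

\title{Retracting to the Mal'tsev case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
I determine the finite core templates for which every sufficiently consistent CSP instance retracts onto an instance with a multi-sorted Mal'tsev polymorphism. They are exactly the templates that pp-construct no member of a family of variants of Willard's counter-example to the algorithm of Feder, Kinne and Rafiey. They are also characterized by one finite system of identities. For each such template a level of consistency depending only on the arity suffices, and the retraction can be computed in polynomial time.
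\end{abstract}

\maketitle

\section{The Feder-Kinne-Rafiey reduction}

In 2017, Feder, Kinne and Rafiey \cite{fkr} proposed to solve constraint satisfaction problems (CSPs) with a weak near unanimity (WNU) polymorphism $\phi$ by the following plan.
\begin{enumerate}
\item Enforce local consistency. Each variable $x$ receives a list $L(x)$ and a copy $\phi_x$ of $\phi$.
\item While some list contains $a,b$ with $\phi_x(b,\ldots,b,a)\ne a$, discard $a$. Adjust the operations so that they remain a multi-sorted polymorphism.
\item What is left has a multi-sorted Mal'tsev polymorphism. Solve it with the algorithm of Bulatov and Dalmau \cite{bd}.
\end{enumerate}

Willard \cite{willard} showed that step (2) can destroy every solution. His examples are made of ``pyramids.'' A pyramid is a system of linear equations that can be evaded by giving all its variables one extra value. If the system is unsolvable but locally consistent, then the extra value is forced, and the lists do not show it.

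The CSP Dichotomy Conjecture was proved by other means \cite{bulatov,zhuk}. Zhuk \cite{zhuk-univ} has recently found a simple algorithm, which alternates between consistency checking and linear algebra for as long as either makes progress. The attraction of the plan above is that it keeps the two apart, and Willard's examples do not say how far this can be taken. For which templates can the plan be made to work, if we are free to raise the level of consistency, to choose $\phi$, and to change the rule for discarding values? In this note I answer that question for two precise versions of step (2), one by retraction and one by substitution. The two answers coincide.

A \emph{template} is a finite structure $\bbA$ with finitely many relations. Throughout, $\ell$ is the maximum of $3$ and the arities of these relations. WNU operations are idempotent.

For $k\ge\ell$, a \emph{$k$-strategy} for an instance is a family of nonempty sets $H(K)\subseteq A^K$, one for each set $K$ of at most $k$ variables, such that
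\begin{itemize}
\item each member of $H(K)$ satisfies all constraints whose variables lie in $K$;
\item if $K'\subseteq K$, then $H(K')$ is the set of restrictions of members of $H(K)$.
\end{itemize}
An instance with a $k$-strategy is \emph{$k$-consistent}. It then has a largest $k$-strategy $L$, computable in polynomial time for fixed $k$, and the sets $L(K)$ are its \emph{lists}. They are closed under the polymorphisms of $\bbA$. For digraphs, $k=3$ is the level used in \cite{fkr}.

A partial assignment $g$ is \emph{$k$-consistent} if some $k$-strategy has $H(x)=\{g(x)\}$ for all $x$ in the domain of $g$. If $b\in L(x)$ at level $k+1$, then $x\mapsto b$ is $k$-consistent: take the restrictions to $K$ of those members of $L(K\cup\{x\})$ that send $x$ to $b$.

A \emph{multi-sorted polymorphism} of the lists is a family $(f_x)$ of operations of equal arity on the sets $L(x)$ that jointly preserve every $L(K)$. A unary one is an \emph{endomorphism}. An endomorphism $\rho$ with $\rho\circ\rho=\rho$ is a \emph{retraction}.

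\begin{df}
A $k$-consistent instance \emph{has a Mal'tsev retract} if there are a retraction $\rho$ of its lists and Mal'tsev operations $M_x$ on the sets $\rho_x(L(x))$ that jointly preserve every $\rho(L(K))$.
\end{df}

The natural way to make step (2) safe is to discard $a$ only when it has left the range of the adjusted, possibly non-idempotent, operation $\phi_x$. The maps $z\mapsto\phi_x(z,\ldots,z)$ then carry old solutions to new ones. Any process of this kind that reaches step (3) produces a Mal'tsev retract, whatever rule it uses to choose $a$: compose these maps and take an idempotent power.

Here are the obstructions.

\begin{df}
Let $p,q$ be primes, not necessarily distinct. The domain of the template $\bbW_{p,q}$ is the disjoint union of $W=\bbZ_p\cup\{*\}$ and $W'=\bbZ_q\cup\{*'\}$. Its relations are
\begin{align*}
S_i&=\{(a,b,c)\in(\bbZ_p)^3: a+b+c=i\}\cup\{(*,*,*)\} &&(i=0,1),\\
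S'_i&=\{(a,b,c)\in(\bbZ_q)^3: a+b+c=i\}\cup\{(*',*',*')\} &&(i=0,1),\\
E&=(W\times W')\setminus\{(*,*')\}.
\end{align*}
\end{df}

For $p=q=2$ these are the relations $R_1,R_2,E$ of the second example in \cite{willard}, written on two copies of its domain.

Let $\m A$ be the algebra of idempotent polymorphisms of $\bbA$, and let $\vV$ be the variety it generates.

\begin{thm}\label{main}
For a core template $\bbA$, the following are equivalent.
\begin{enumerate}
\item[(a)] For some $k\ge\ell$, every $k$-consistent instance has a Mal'tsev retract.
\item[(b)] Every $(\ell+1)$-consistent instance has a Mal'tsev retract, and one can be computed in polynomial time (for fixed $\bbA$).
\item[(c)] There are a WNU polymorphism $\phi$ and a $k\ge\ell$ with the following property. If $h$ is a solution of an instance and $g$ is a $k$-consistent partial assignment, then there is a solution $h'$ with
\[
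h'(x)=\phi(g(x),\ldots,g(x),h(x))\quad\text{for all $x$ in the domain of $g$.}
\]
\item[(d)] $\bbA$ does not pp-construct $\bbW_{p,q}$ for any primes $p,q$.
\item[(e)] $\bbA$ has polymorphisms $m,u,v$ of arities $3,4,5$ satisfying
\begin{gather*}
m(x,y,y)=m(y,y,x)=u(x;y,y,y),\\
u(x;z,y,y)=u(x;y,z,y)=u(x;y,y,z)=v(x;z,y,y,y),\\
v(x;z,y,y,y)=v(x;y,z,y,y)=v(x;y,y,z,y)=v(x;y,y,y,z).
\end{gather*}
\item[(f)] $\m A$ has a term $m$ such that
\[
m(a,b,b)=m(a,c,c)\quad\text{and}\quad m(b,b,a)=m(c,c,a)
\]
whenever $\m D\in\vV$ is finite, $(b,c)$ lies in an abelian congruence of $\m D$, and $a$ is any element of $D$.
\end{enumerate}
Moreover, if these conditions hold then one can take $k=\ell$ in \textup{(c)}. If they fail, then for every $k\ge\ell$ there is a $k$-consistent instance with $O(k)$ variables and no Mal'tsev retract.
\end{thm}

Note that (c), applied to $g:x\mapsto b$, justifies the deletion criterion of Feder, Kinne and Rafiey for this $\phi$. After $(\ell+1)$-consistency, a solution that uses $a$ can be exchanged for one that uses $\phi(b,\ldots,b,a)$. The algorithm in (b) uses only consistency tests and composition of maps. So in the good case the whole plan can be carried out, with a single call to the Mal'tsev algorithm at the end.

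Condition (d) says that, up to the choice of primes, Willard found the only obstruction. For a core digraph, either level $4$ gives Mal'tsev retracts or no sublinear level does, and (e) lets one decide which.

The next section proves Theorem~\ref{main}. Section~\ref{sec-disc} discusses its scope, and Section~\ref{sec-ex} gives examples.

\section{Proof of Theorem~\ref{main}}

\subsection{Outline for CSP experts}

Two unsolvable pyramids joined by $E$ form a consistent instance with no solution. A Mal'tsev retract, or a substitution as in (c), would let us splice solutions of the two halves together. This argument survives pp-constructions, so each of (a) and (c) implies (d).

Each of (d), (e) and (f) implies a weak form of (f), called ($\dagger$) below, that deals with one pair of primes at a time. The main work is to get from ($\dagger$) to an algorithm. The terms $m(x,y,y)$ and $m(y,y,x)$ in ($\dagger$) do not notice certain abelian changes in $y$. An iteration moves both terms into the range of an idempotent tuple of terms that notices no abelian change at all. On that range, with $x$ as a parameter, the induced algebra has bounded width. A known solution supplies the parameter, and the bounded width theorem then gives (c). Applying the same argument to an instance whose solutions are the endomorphisms of the lists gives (b).

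Thus ($\dagger$) will imply (b), (c) and (e). Trivially (b) implies (a).

\subsection{Earlier work}

Theorem~\ref{main} is modelled on the characterization of bounded width, and uses it. There, every sufficiently consistent instance retracts to a single solution if and only if the template does not pp-construct linear equations over any $\bbZ_p$ \cite{fv,lz,bk-width}. The hierarchy of levels collapses \cite{barto}, and the class is defined by a finite system of identities \cite{kkvw}.

At the other extreme, Opr\v{s}al \cite{oprsal} showed that the Boolean analogue of $E$, with constants, is the obstruction to a Mal'tsev polymorphism itself. Mar\'oti \cite{maroti-top,maroti-tree} gave algorithms for several mixtures of the two cases; see also \cite{smb}. The idea of finding retractions by solving an auxiliary instance, used in \S\ref{sec-retract}, is his. Lichter and Pago \cite{lp} used disjunctions of linear systems over two primes to defeat affine relaxations.

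I need the following known facts.
\begin{enumerate}
\item[(F1)] $\bbA$ pp-constructs a template $\bbB$ if and only if there is a \emph{minion homomorphism} $\Pol(\bbA)\to\Pol(\bbB)$ \cite{bop}. This is an arity-preserving map that commutes with permuting and identifying variables and with adding dummy variables.

\item[(F2)] Let $\bbA$ be a core. Either $\vV$ contains a two-element algebra whose operations are projections, and then $\bbA$ pp-constructs every template; or $\m A$ has a WNU term, and cyclic terms of all prime arities greater than $|A|$ \cite{bop,mm,bk-cyclic}.

\item[(F3)] Let $\mu$ be an abelian congruence of a finite algebra in a locally finite variety with a WNU term. Then each $\mu$-class is an abelian group, with any chosen element as zero, in which $x-y+z$ is given by a fixed term of the variety. Every polynomial operation restricts to an affine map from a product of $\mu$-classes to a $\mu$-class. (The term is a weak difference term; see \cite[Theorem~7.12]{hm} and \cite{ks}.)

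\item[(F4)] If no finite algebra in a locally finite variety has a nonzero abelian congruence, then the variety has WNU terms $w_3,w_4$ of arities $3,4$ with $w_3(z,y,y)=w_4(z,y,y,y)$ \cite{hm,kkvw}.

\item[(F5)] Suppose that the domains of a multi-sorted instance are finite algebras with such operations $w_3,w_4$, and that the constraints are preserved by them and have arity at most $\ell$. If the instance is $\ell$-consistent, then it has a solution \cite{bk-width,barto}. Since the operations are idempotent, a solution can be found by fixing one variable at a time and testing $\ell$-consistency.
\end{enumerate}

\subsection{Two pyramids}

Here I show that if (d) fails, then so do (a) and (c). The first claim is standard; compare \cite{fv,abd}.

\begin{clm}\label{tseitin}
For every prime $p$ and every $j\ge3$ there is a connected system $\Sigma_p$ of equations $a+b+c=i$ over $\bbZ_p$, with $i\in\{0,1\}$ and $O(j)$ variables, that has a $j$-strategy but no solution.
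\end{clm}

\begin{proof}
Take a connected cubic bipartite graph on $O(j)$ vertices in which deleting any $j$ edges leaves a component containing more than half of the vertices. A large enough expander has this property. The variables are the edges. At one vertex the three edges must sum to $1$, and at every other vertex they must sum to $0$. Adding the equations on each side of the bipartition shows that there is no solution.

Let $D_\nu$ be the set of assignments satisfying all equations except possibly the one at the vertex $\nu$. The zero assignment lies in one of these sets. Given a path from $\nu$ to $\nu'$, we can turn any member of $D_\nu$ into a member of $D_{\nu'}$ by adding $c,-c,c,\ldots$ along the path, for a suitable $c$.

For a set $K$ of at most $j$ edges, let $H(K)$ be the set of restrictions to $K$ of members of $D_\nu$, where $\nu$ is in the large component left after deleting $K$. By the previous paragraph, $H(K)$ is nonempty and does not depend on $\nu$. The same $\nu$ serves for every subset of $K$, and the edges at $\nu$ do not all lie in $K$. Hence $H$ is a $j$-strategy.
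\end{proof}

Suppose that $\bbA$ pp-constructs $\bbW_{p,q}$, and fix $k\ge\ell$. Take disjoint systems $\Sigma_p$ and $\Sigma_q$ with $j=6k+1$. Form an instance $\calJ$ over $\bbW_{p,q}$ by writing $\Sigma_p$ with the relations $S_i$ (the left pyramid) and $\Sigma_q$ with the relations $S_i'$ (the right pyramid). Add one constraint $E(z,z')$, with $z$ on the left and $z'$ on the right. By connectedness, a solution would have to be $*$ throughout the left pyramid and $*'$ throughout the right. So $\calJ$ has no solution.

Fixing one value on each side, we get $6k$-strategies $H,H'$ for the two linear systems with $H(z)=\{w\}$ and $H'(z')=\{w'\}$. These give three $6k$-strategies for $\calJ$:
\begin{equation}\label{three}
(\text{all }*,\;H'),\qquad (H,\;H'),\qquad (H,\;\text{all }*').
\end{equation}
At $(z,z')$ they take the values $(*,w')$, $(w,w')$ and $(w,*')$ respectively.

Now translate $\calJ$ to an instance $\widehat{\calJ}$ over $\bbA$, as in \cite{bbko}. Call the variables and constraints of $\calJ$ \emph{nodes}. For a variable $\nu$, let $Y_\nu$ be $W$ or $W'$ according to its side. For a constraint $\nu$, let $Y_\nu$ be its relation. Take a copy of the power $\bbA^{Y_\nu}$ for each node, and write its elements as $(\nu,f)$ with $f\in A^{Y_\nu}$. Whenever a variable $y$ occurs in a constraint $C$, with coordinate map $\pi:Y_C\to Y_y$, identify $(y,f)$ with $(C,f\circ\pi)$. The resulting instance $\widehat{\calJ}$ has $O(k)$ variables.

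A solution of $\widehat{\calJ}$ is a family of polymorphisms $t_\nu:\bbA^{Y_\nu}\to\bbA$ with $t_y(f)=t_C(f\circ\pi)$ in each of these situations. Given such a family, apply the minion homomorphism from (F1) to each $t_y$ and evaluate the result at the inclusion map of $Y_y$. This solves $\calJ$. Therefore \emph{$\widehat{\calJ}$ has no solution}.

For $c\in Y_\nu$, let $\pr_c:\bbA^{Y_\nu}\to\bbA$ be evaluation at $c$.

\begin{clm}\label{transfer}
Every $6k$-strategy for $\calJ$ induces a $k$-strategy for $\widehat{\calJ}$, in which a partial solution $g$ acts as $\pr_{g(\nu)}$ on the copy at $\nu$.
\end{clm}

\begin{proof}
Suppose that $(\nu,f)$ and $(\nu',f')$ are identified. Then $f(g(\nu))=f'(g(\nu'))$ for every $g$ in the strategy that is defined at both nodes. This is clear for a single identification. It is transitive because three nodes involve at most $9\le 6k$ variables.

A set of at most $k$ variables of $\widehat{\calJ}$ has representatives whose nodes involve at most $3k$ variables of $\calJ$. The partial solutions on the latter induce assignments to the former. The set of induced assignments does not depend on the representatives, since two choices together involve at most $6k$ variables. The restriction property is inherited. Finally, each constraint of $\widehat{\calJ}$ lies in a single copy, where $\pr_{g(\nu)}$ satisfies it.
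\end{proof}

So $\widehat{\calJ}$ is $k$-consistent, and its lists contain the three strategies induced by \eqref{three}. Suppose it has a Mal'tsev retract $(\rho,M)$. Put $t_\nu=\rho\,\pr_*$ at the left nodes and $t_\nu=\rho\,\pr_{*'}$ at the right nodes, where $*$ and $*'$ also denote the constant triples. At the remaining node put
\[
t_E=M\bigl(\rho\,\pr_{(*,w')},\ \rho\,\pr_{(w,w')},\ \rho\,\pr_{(w,*')}\bigr).
\]
Here $\rho$ and $M$ are applied variable by variable. Each $t_\nu$ is a homomorphism, because $\rho$ and $M$ preserve the lists. On the copy at $z$ the last two arguments of $M$ agree, so $t_E$ agrees with $t_z$. On the copy at $z'$ the first two agree, so $t_E$ agrees with $t_{z'}$. This is a solution of $\widehat{\calJ}$, a contradiction. Hence (a) fails, and we have also proved the last sentence of the theorem.

Suppose instead that (c) holds for some $\phi$ and this $k$. The translation of the left pyramid alone has the solution $\pr_*$. By the proof of Claim~\ref{transfer}, the partial assignment $\pr_w$ on the copy at $z$ is $k$-consistent. So this half has a solution with $t_z=\phi(\pr_w,\ldots,\pr_w,\pr_*)$. Likewise the right half has a solution with $t_{z'}=\phi(\pr_{w'},\ldots,\pr_{w'},\pr_{*'})$. Since $\phi$ is a WNU, the map
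\[
t_E=\phi\bigl(\pr_{(*,w')},\ \pr_{(w,w')},\ldots,\pr_{(w,w')},\ \pr_{(w,*')}\bigr)
\]
agrees with both. Again we have solved $\widehat{\calJ}$. Hence (c) fails.

\subsection{Blind terms}

Assume for the moment that $\m A$ has a WNU term. A \emph{$p$-congruence} is an abelian congruence whose groups, in the sense of (F3), have exponent dividing $p$.

\begin{df}
A term $t(x;y_1,\ldots,y_n)$ of $\m A$ is \emph{blind} if
\[
t(a;b_1,\ldots,b_n)=t(a;c_1,\ldots,c_n)
\]
whenever $\m D\in\vV$ is finite, $a\in D$, and all pairs $(b_i,c_i)$ lie in one abelian congruence of $\m D$. It is \emph{$p$-blind} if this holds for $p$-congruences.
\end{df}

The variable $x$ is $p$-blind, and so is any term applied to $p$-blind terms. If $t$ and $s$ are $p$-blind and $s_1,\ldots,s_n$ are arbitrary, then
\begin{equation}\label{compose}
t\bigl(s(x;\bar y);\ s_1(x;\bar y),\ldots,s_n(x;\bar y)\bigr)\quad\text{is $p$-blind,}
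\end{equation}
because the $s_i$ preserve congruences.

The intermediate condition is the following.
\begin{enumerate}
\item[($\dagger$)] $\m A$ has a WNU term, and for all primes $p,q$ it has a term $m$ such that $m(x,y,y)$ is $p$-blind and $m(y,y,x)$ is $q$-blind.
\end{enumerate}

Since $\bbA$ is a core, the diagonal $a\mapsto f(a,\ldots,a)$ of any polymorphism $f$ is an automorphism. Composing $f$ with the inverse of its diagonal is a minion homomorphism onto the idempotent polymorphisms. So in (d) and (e) we may consider only terms of $\m A$.

\begin{clm}\label{easy}
\textup{(e)} implies \textup{(f)}, and \textup{(f)} implies \textup{($\dagger$)}.
\end{clm}

\begin{proof}
Assume (e). If $u$ were a projection it would be $x$, and then $m$ could not be a projection. So $\m A$ has a WNU term by (F2). Let $a,b,c$ be as in (f), and use $b$ and $m(a,b,b)$ as zeros in their classes. By (F3), $u(a;\cdot)$ and $v(a;\cdot)$ are additive on the class of $b$. By the identities, changing any one of their arguments from $b$ to $c$ gives the same value $d$. Hence $m(a,c,c)$ equals both $3d$ and $4d$. So $d=0$ and $m(a,c,c)=m(a,b,b)$. The other equation is proved in the same way.

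Assume (f). An algebra of projections is abelian, and in it the two equations would force $m$ to be both the first and the third projection. So $\m A$ has a WNU term, and ($\dagger$) follows.
\end{proof}

\begin{clm}
\textup{(d)} implies \textup{($\dagger$)}.
\end{clm}

\begin{proof}
By (F2), $\m A$ has a WNU term. Suppose that there is no suitable $m$ for $p,q$; in particular $|A|\ge2$. For each binary term operation $t(x,y)$ that is not $p$-blind, fix a finite $\m D\in\vV$, a $p$-congruence $\mu$, and $a,b,c\in D$ with $b\mathrel\mu c$ and $t(a,b)\ne t(a,c)$. The $\mu$-class of $t(a,b)$, with this element as zero, is a vector space over $\bbZ_p$. Fix a linear functional $\lambda$ on it with $\lambda(t(a,c))=1$.

Let $\m G$ be the free algebra of $\vV$ on $W\cup W'$. I define a map $\eta:G\to W\cup W'$. Let $s$ lie in the subalgebra generated by $W$. Let $t(x,y)$ be obtained from $s$ by substituting $x$ for $*$ and $y$ for every element of $\bbZ_p$. If $t$ is $p$-blind, put $\eta(s)=*$. Otherwise, using the data fixed for $t$, evaluate $s$ in $\m D$ at
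\[
*\mapsto a,\qquad j\mapsto b+j(c-b)\quad(j\in\bbZ_p).
\]
The value is $\mu$-related to $t(a,b)$; let $\eta(s)$ be its image under $\lambda$. The subalgebra generated by $W'$ is disjoint from the one generated by $W$, by idempotence. Define $\eta$ on it in the same way, with $q$ in place of $p$. Define $\eta$ arbitrarily elsewhere.

For a term operation $f$ of $\m A$, let
\[
\xi(f)(w_1,\ldots,w_n)=\eta\bigl(f^{\m G}(w_1,\ldots,w_n)\bigr).
\]
The map $\xi$ commutes with the manipulations of variables in (F1). It remains to see that $\xi(f)$ preserves the relations of $\bbW_{p,q}$.

Apply $\xi(f)$ to $n$ triples from $S_i$. The stars occupy the same positions in all three coordinates, so the three coordinates give the same $t$. If $t$ is $p$-blind, the result is $(*,*,*)$. Otherwise, by (F3), each coordinate of the result is obtained from the non-star entries by one and the same affine function over $\bbZ_p$. This function sends $(0,\ldots,0)$ to $0$ and $(1,\ldots,1)$ to $1$, so it preserves the equation defining $S_i$. The same argument applies to $S_i'$.

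Now apply $\xi(f)$ to $n$ pairs from $E$. After the substitution of $x$ and $y$, each pair becomes $(x,y)$, $(y,y)$ or $(y,x)$. So the two binary terms are $m(x,y,y)$ and $m(y,y,x)$ for a single term $m$. By assumption the result is not $(*,*')$.

Thus $\bbA$ pp-constructs $\bbW_{p,q}$, contrary to (d).
\end{proof}

\subsection{The iteration}

For the rest of the proof, assume ($\dagger$). Let $\m F$ be the free algebra of $\vV$ on $x,y$. It is finite, and I identify its elements with binary terms. Let $R\le\m F^2$ be generated by $(x,y)$, $(y,y)$ and $(y,x)$. It consists of the pairs $(m(x,y,y),m(y,y,x))$, it is symmetric, and by idempotence it contains $F\times\{y\}$.

For each finite word $\sigma$ of primes, define a subuniverse $P_\sigma$ of $\m F$ by
\[
P_{\varnothing}=F,\qquad
P_{\sigma p}=\{t(x;c_1,\ldots,c_n): t\text{ is $p$-blind and }c_1,\ldots,c_n\in P_\sigma\}.
\]
Then $x\in P_{\sigma p}\subseteq P_\sigma$. By \eqref{compose}, $P_p$ is the set of $p$-blind binary terms.

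\begin{clm}\label{closed}
If $e,a\in P_\sigma$ and $b\in F$, then $e(a,b)\in P_\sigma$.
\end{clm}

\begin{proof}
Use induction on the word. Let $e,a\in P_{\sigma p}$, say $e=t(x;\bar c)$ and $a=s(x;\bar d)$, where $t,s$ are $p$-blind and $\bar c,\bar d$ are tuples from $P_\sigma$. Then
\[
e(a,b)=t\bigl(s(x;\bar d);\ c_1(a,b),\ldots,c_n(a,b)\bigr).
\]
Each $c_i(a,b)$ lies in $P_\sigma$ by induction. Now apply \eqref{compose}.
\end{proof}

\begin{clm}\label{meets}
$R$ meets $P_\sigma\times P_\tau$ for all nonempty words $\sigma,\tau$.
\end{clm}

\begin{proof}
Write $[\sigma,\tau]$ for this statement. It is symmetric, and ($\dagger$) gives $[p,q]$ for all primes $p,q$. I show that
\begin{equation}\label{step}
[\sigma,\tau]\ \text{and}\ [p,\tau]\quad\text{imply}\quad[\sigma p,\tau].
\end{equation}
Choose $(b,b')\in R\cap(P_\sigma\times P_\tau)$. Choose $m$ with $e:=m(x,y,y)\in P_p$ and $e':=m(y,y,x)\in P_\tau$. Applying $m$ to the pairs $(x,y)$, $(b,y)$ and $(b,b')$ of $R$ gives
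\[
\bigl(e(x,b),\ e'(b',y)\bigr)\in R.
\]
The first entry lies in $P_{\sigma p}$ by definition, and the second lies in $P_\tau$ by Claim~\ref{closed}. This proves \eqref{step}.

By \eqref{step} and induction, $[\sigma,q]$ holds for all $\sigma$ and $q$. By symmetry, $[p,\tau]$ holds for all $p$ and $\tau$. A second induction with \eqref{step} finishes the proof.
\end{proof}

Choose a nonempty word $\sigma$ for which $P:=P_\sigma$ is minimal. Then $P_{\sigma p}=P$ for every prime $p$, and $R$ meets $P\times P$. List the elements of $P$ as
\[
\bar e(x,y)=(e_1(x,y),\ldots,e_n(x,y)).
\]

\begin{clm}\label{T}
There is an $n$-tuple $T(x;y_1,\ldots,y_n)$ of blind terms such that $\vV$ satisfies
\[
T(x;T(x;\bar y))=T(x;\bar y)\quad\text{and}\quad T(x;\bar e(x,y))=\bar e(x,y).
\]
\end{clm}

\begin{proof}
Since $P_{\sigma p}=P$, there is an $n$-tuple $T_p$ of $p$-blind terms with $T_p(x;\bar e)=\bar e$. If $p>|F|$ there are no nonzero $p$-congruences, because the elements $b+j(c-b)$ lie in the subalgebra generated by $b,c$. Compose the maps $T_p(x;\cdot)$ for the primes $p\le|F|$. Let $T(x;\cdot)$ be a power of this composite that is idempotent on $A^n$ for every value of $x$. Then both identities hold, and the terms of $T$ are $p$-blind for every prime $p$.

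Suppose they are not all blind. Then there are an abelian congruence $\mu$, an element $a$, and coordinatewise $\mu$-related tuples $\bar b,\bar c$ with $T(a;\bar b)\ne T(a;\bar c)$. Replacing the tuples by their images, we may assume that $T(a;\cdot)$ fixes both. Take $\bar b$ as the zero of the product of the $\mu$-classes of its entries. By (F3), $T(a;\cdot)$ is an endomorphism of this finite group. It fixes $\bar c\ne0$, so it fixes an element $\bar d$ of some prime order $p$.

By (F3) again, $\{(b,c)\in\mu: p(c-b)=0\}$ is a congruence, and so a $p$-congruence. It relates the distinct fixed points $\bar b$ and $\bar d$. This contradicts $p$-blindness.
\end{proof}

\subsection{An algebra of bounded width}

The following is a version, with a parameter, of the induced algebras of tame congruence theory \cite{hm}. For $\m D\in\vV$ and $a\in D$, let $\m U(\m D,a)$ have universe $T(a;D^n)$. For every $j\ge 1$ and every $n$-tuple $\bar f$ of $(1+jn)$-ary terms of $\m A$, it has the basic operation
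\[
(\bar b_1,\ldots,\bar b_j)\mapsto T\bigl(a;\bar f(a;\bar b_1,\ldots,\bar b_j)\bigr).
\]
These algebras share a signature, and the construction commutes with products. Let $\vU$ be the variety generated by the algebras $\m U(\m A,a)$, $a\in A$. It is locally finite. It has a WNU term, obtained by letting $\bar f$ apply a WNU term of $\m A$ coordinatewise.

\begin{clm}\label{neutral}
No finite algebra in $\vU$ has a nonzero abelian congruence.
\end{clm}

\begin{proof}
A finite member of $\vU$ has the form $\m B/\theta$, where $\m B\le\m U(\m D,a)$ and $\m D\in\vV$ is finite. Replace $\m D$ by the subalgebra generated by $a$ and the entries of the members of $B$. Then $\m B=\m U(\m D,a)$. Moreover, any $n$-tuple of polynomials of $\m D$, applied to the entries of members of $B$ and followed by $T(a;\cdot)$, gives a polynomial of $\m B$.

Let $\gamma/\theta$ be an abelian congruence of $\m B/\theta$. I will lift it to a quotient of $\m D$. Call a map $g:D^j\to B/\theta$ a \emph{test} if $g(\bar c)=T(a;\bar f(\bar c))/\theta$ for some $n$-tuple $\bar f$ of polynomials of $\m D$. Let $\alpha$ be the intersection of the kernels of the unary tests; it is a congruence of $\m D$. Every test takes equal values on coordinatewise $\alpha$-related tuples. Let $\beta$ be the congruence generated by $\alpha$ and the pairs $(b_i,b_i')$ with $(\bar b,\bar b')\in\gamma$.

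Two coordinatewise $\beta$-related tuples are joined by a chain of steps of two kinds. One kind stays within $\alpha$. The other goes from $\bar h(\bar b)$ to $\bar h(\bar b')$, where $\bar h$ is a tuple of polynomials and $(\bar b,\bar b')\in\gamma$. It follows that tests send $\beta$-related tuples into one class of $\gamma/\theta$. I assert that
\begin{equation}\label{square}
g(\bar c,\bar c')-g(\bar c,\bar d')=g(\bar d,\bar c')-g(\bar d,\bar d')
\end{equation}
for every test $g$, whenever $\bar c\mathrel\beta\bar d$ and $\bar c'\mathrel\beta\bar d'$. By telescoping, it is enough to check this when each of the two pairs is a single step. If either step is within $\alpha$, it is trivial. Otherwise it follows from (F3), applied to the binary polynomial of $\m B/\theta$ induced by $g(\bar h(\cdot),\bar h'(\cdot))$.

Let $f$ be a polynomial of $\m D$, and apply \eqref{square} to the composites of $f$ with all unary tests. We find that $f(\bar c,\bar c')\mathrel\alpha f(\bar c,\bar d')$ implies $f(\bar d,\bar c')\mathrel\alpha f(\bar d,\bar d')$. So $\beta/\alpha$ is an abelian congruence of $\m D/\alpha$.

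Now let $(\bar b,\bar b')\in\gamma$. Since $T$ is blind, $\bar b=T(a;\bar b)$ and $\bar b'=T(a;\bar b')$ are coordinatewise $\alpha$-related. The test $T(a;\cdot)/\theta$ then shows that $\bar b\mathrel\theta\bar b'$. Hence $\gamma=\theta$.
\end{proof}

So $\vU$ has terms $w_3,w_4$ as in (F4). Each is given by an $n$-tuple of terms of $\m A$ with an extra first argument $x$. Note that $\bar e(a,b)$ lies in $\m U(\m A,a)$ for all $a,b\in A$.

\begin{clm}\label{subst}
Let $e\in P$. If $h$ is a solution of an instance over $\bbA$ and $g$ is an $\ell$-consistent partial assignment, then there is a solution $h'$ with $h'(x)=e(h(x),g(x))$ on the domain of $g$. It can be computed from $h$ and $g$ in polynomial time.
\end{clm}

\begin{proof}
Form a multi-sorted instance on the same variables, in which $x$ has domain $\m U(\m A,h(x))$. An assignment to it is an $n$-tuple of assignments to the original instance. For each original constraint, require that all $n$ of them satisfy it. Because $h$ is a solution, these new constraints are preserved by the operations of $\vU$. For each $x$ in the domain of $g$, also require the value $\bar e(h(x),g(x))$. The idempotent operations $w_3,w_4$ preserve these constraints too.

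Take an $\ell$-strategy witnessing that $g$ is $\ell$-consistent, and replace each of its members $f$ by $x\mapsto\bar e(h(x),f(x))$. Since the $e_i$ are polymorphisms, this is an $\ell$-strategy for the new instance. By (F5) we can compute a solution. If $e=e_i$, let $h'$ be its $i$th component.
\end{proof}

\subsection{Choosing the WNU}

To obtain (c), I need a WNU $\phi$ with $\phi(y,\ldots,y,x)\in P$. I first treat the case in which $x$ itself can be attained.

\begin{clm}\label{perm}
Consider finitely many idempotent algebras $\langle B_i,m\rangle$ of size at most $d$, with $m$ ternary. Suppose that $m(\cdot,b,b)$ and $m(b,b,\cdot)$ are permutations of $B_i$ for all $i$ and all $b\in B_i$. Then:
\begin{enumerate}
\item the algebras have a common Mal'tsev term;
\item if $N>d+d!$ and $N\equiv1\pmod{d!}$, they have a common $N$-ary term $f$ with $f(y,\ldots,y,x,y,\ldots,y)=x$ for every position of $x$.
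\end{enumerate}
\end{clm}

\begin{proof}
(1) Write $\lambda_b=m(\cdot,b,b)$, $\kappa_b=m(b,b,\cdot)$ and $\delta=d!$. Both permutations fix $b$. So $M(a,b,c)=m(\lambda_b^{\delta-1}(a),b,\kappa_b^{\delta-1}(c))$ is a Mal'tsev term.

(2) Work in the free algebra on $x,y$ of the variety generated by these algebras. For $S\subseteq\{0,\ldots,N-1\}$, let $\chi_S$ be the $N$-tuple with $x$ on $S$ and $y$ elsewhere. Let $Q$ be the subpower generated by the tuples $\chi_{\{i\}}$. It is invariant under permuting coordinates, and we must show that it contains $(x,\ldots,x)$.

Put $s_0=x$ and $s_{j+1}=M(s_j,x,y)$. Then $s_d=s_{d+\delta}$, since in each $B_i$ we are iterating a self-map of a set of size at most $d$. Put $r_0=\chi_{\{0\}}$ and $r_{j+1}=M(r_j,\chi_{\{0\}},\chi_{\{j+1\}})$. The tuple $r_j\in Q$ consists of $s_j$, then $j$ copies of $x$, then copies of $y$. Therefore
\[
M(r_{d+\delta},r_d,\chi_{\{0\}})=\chi_{\{0,d+1,\ldots,d+\delta\}}.
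\]
By symmetry $\chi_S\in Q$ whenever $|S|=1+\delta$. If $S\cap S'=\{i\}$, then $M(\chi_S,\chi_{\{i\}},\chi_{S'})=\chi_{S\cup S'}$. Hence $\chi_S\in Q$ whenever $|S|\equiv1\pmod\delta$.
\end{proof}

\begin{clm}\label{wnu}
$\m A$ has a WNU term $\phi$ with $\phi(y,\ldots,y,x)\in P$.
\end{clm}

\begin{proof}
Let $d=|F|$. By Dirichlet's theorem there is a prime $N\equiv1\pmod{d!}$ greater than $d+d!$ and $|A|$. Let $Q\le\m F^N$ be generated by the tuples $\chi_{\{i\}}$. It is subdirect and invariant under permuting coordinates.

Consider the monoid of self-maps of $F^N$ generated by the maps $z\mapsto e(z,r)$ with $e\in P$ and $r\in Q$. Its members act coordinatewise and preserve $Q$. By Claim~\ref{closed} they also preserve $P^N$. Choose an idempotent member $\pi=(\pi_i)$ with the smallest image. For every member $\psi$, the map $\pi\psi$ permutes this image; otherwise an idempotent power of $\pi\psi\pi$ would have a smaller one. Since $Q$ is subdirect, it follows that $a\mapsto\pi_i(e(a,b))$ permutes $\pi_i(F)$ for all $i$, all $e\in P$ and all $b\in F$.

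As $R$ meets $P\times P$, there is a term $m$ with $m(x,y,y)$ and $m(y,y,x)$ in $P$. The algebras $\langle\pi_i(F),\pi_i\circ m\rangle$ satisfy the hypothesis of Claim~\ref{perm}, and their operations jointly preserve $\pi(Q)$. Apply the term from part (2) of that claim to the $N$ tuples $\pi(\chi_{\{i\}})$. The result is $\pi(x,\ldots,x)$, which therefore lies in $Q\cap P^N$.

Apply an $N$-ary cyclic term of $\m A$ to the cyclic shifts of this tuple. We get a constant tuple $(e,\ldots,e)\in Q$ with $e\in P$. A term $\phi$ that produces it from the generators of $Q$ is the required WNU.
\end{proof}

Fix this $\phi$, and put
\[
e(x,y)=\phi(y,\ldots,y,x),\qquad m(x,y,z)=\phi(x,y,\ldots,y,z).
\]
Then $m(x,y,y)=m(y,y,x)=e(x,y)$. Claim~\ref{subst} gives (c) with $k=\ell$.

For (e), say $e=e_i$. Let $u(x;y_1,y_2,y_3)$ be the $i$th component of
\[
w_3\bigl(x;\ \bar e(x,y_1),\bar e(x,y_2),\bar e(x,y_3)\bigr),
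\]
and define $v$ from $w_4$ in the same way. The identities in (e) follow from those in (F4) and the idempotence of $w_3$.

\subsection{The retraction}\label{sec-retract}

It remains to prove (b). Let $\calI$ be an $(\ell+1)$-consistent instance with lists $L$. We do not assume that it has a solution.

\begin{clm}\label{endo}
Given a variable $x$ and $b\in L(x)$, one can compute in polynomial time an endomorphism $\varepsilon$ of the lists with $\varepsilon_x(a)=e(a,b)$ for all $a\in L(x)$.
\end{clm}

\begin{proof}
Define an instance $\calI'$ over $\bbA$ whose variables are the pairs $(y,a)$ with $a\in L(y)$. For each constraint $C(y_1,\ldots,y_j)$ of $\calI$ and each $f\in L(\{y_1,\ldots,y_j\})$, it has the constraint
\[
C\bigl((y_1,f(y_1)),\ldots,(y_j,f(y_j))\bigr).
\]
The assignment $h(y,a)=a$ is a solution of $\calI'$.

The map $(y,a)\mapsto y$ sends constraints of $\calI'$ to constraints of $\calI$, so strategies pull back along it. Since $x\mapsto b$ is $\ell$-consistent in $\calI$, the partial assignment that gives every $(x,a)$ the value $b$ is $\ell$-consistent in $\calI'$. Claim~\ref{subst} yields a solution $h'$ with $h'(x,a)=e(a,b)$.

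Put $\varepsilon_y(a)=h'(y,a)$. The sets $\varepsilon(L(K))$ form an $(\ell+1)$-strategy for $\calI$. Since $L$ is the largest such strategy, $\varepsilon(L(K))\subseteq L(K)$.
\end{proof}

The algorithm maintains a retraction $\rho$, initially the identity.
\begin{enumerate}
\item Look for $x$ and $b\in\rho_x(L(x))$ such that $a\mapsto\rho_x(e(a,b))$ does not permute $\rho_x(L(x))$. If there are none, stop.
\item Compute $\varepsilon$ for this $x$ and $b$ by Claim~\ref{endo}.
\item Replace $\rho$ by the retraction $(\rho\varepsilon\rho)^{|A|!}$, and return to (1).
\end{enumerate}
Each round shrinks the image of $\rho_x$ and enlarges no other image. So there are at most $\sum_x|L(x)|$ rounds.

When the algorithm stops, the algebras $\langle\rho_x(L(x)),\rho_x\circ m\rangle$ satisfy the hypothesis of Claim~\ref{perm}, and their operations jointly preserve every $\rho(L(K))$. Part (1) of that claim gives the operations $M_x$. This proves (b), and with it Theorem~\ref{main}.

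\section{Discussion}\label{sec-disc}

The algorithm of \S\ref{sec-retract} follows the plan of Feder, Kinne and Rafiey closely. The adjusted operations are $\phi_x=\rho_x\circ\phi$, and a list shrinks when some $\phi_x(b,\ldots,b,\cdot)$ fails to be onto. By Claim~\ref{perm}(2), the final lists even carry a WNU with $\phi_x(b,\ldots,b,a)=a$, possibly of larger arity. What the plan lacked was a reason why a change at one variable should extend to an endomorphism of all the lists. Claim~\ref{endo} gives one under the conditions of the theorem.

Condition (f) locates the difficulty. Every locally finite variety with a WNU term has a weak difference term. Such a term satisfies the two equations of (f) whenever $a$ is in the same class as $b$ and $c$. So all that (f) adds to the existence of a WNU is that $a$ may lie in another class. In Willard's algebra, $\{0,1\}$ is a class of an abelian congruence, but $\phi(0,0,2)=0$ and $\phi(1,1,2)=1$.

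The negative half of the theorem concerns retractions, and substitutions made simultaneously on a set of variables as in (c). It does not rule out algorithms that call a Mal'tsev solver repeatedly. Nor does it rule out reductions that build a new instance over another template, as in \cite{do}. On the positive side, I do not know whether $\ell+1$ can be lowered to $\ell$ in (b).

\section{Some examples}\label{sec-ex}

The identities in (e) contain no nested terms, so they pass from a template to its core. Also, the proof of Claim~\ref{easy} treats $m(x,y,y)$ and $m(y,y,x)$ separately. So to apply the theorem it is enough to find one pair $u,v$ for each of these two terms.

\subsection{Willard's templates}

The two templates in \cite{willard} fall on opposite sides. The first has the single relation
\[
\{00010,\ 01100,\ 10100,\ 11010,\ 22220\}.
\]
Consider the ternary operation that is $x+y+z$ modulo $2$ on $\{0,1\}$, returns $2$ if an odd number of its arguments are $2$, and otherwise returns the one argument that is not $2$. It is a minority polymorphism. So the failure exhibited for this template is due to the choice of $\phi$.

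The second template pp-constructs $\bbW_{2,2}$, and hence so does the digraph built from it. For these templates (a) and (c) fail at every level of consistency and for every choice of $\phi$.

\subsection{Templates that satisfy the conditions}

If $m$ is a Mal'tsev polymorphism, take $u=v=x$. If $\bbA$ is a core of bounded width, it has polymorphisms $w_3,w_4$ as in (F4). Take $u=w_3(y_1,y_2,y_3)$, $v=w_4(y_1,\ldots,y_4)$ and $m(x,y,z)=y$.

More generally, suppose that the relations are preserved by an idempotent algebra with a congruence $\theta$. Suppose that a term $m$ is Mal'tsev modulo $\theta$, and that terms $w_3,w_4$ satisfy the identities of (F4) on every $\theta$-class. This is Mar\'oti's ``Mal'tsev on top'' \cite{maroti-top}. Since $m(x,y,y)$ is in the class of $x$, we can take
\[
u(x;y_1,y_2,y_3)=w_3\bigl(m(x,y_1,y_1),\,m(x,y_2,y_2),\,m(x,y_3,y_3)\bigr),
\]
and similarly for $v$ and for $m(y,y,x)$.

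The layers can also come in the other order. Suppose that the relations are preserved by $m(x,y,z)=xy^{-1}z$ in a finite inverse semigroup. Idempotents commute, so for $m(x,y,y)$ we can take
\[
u(x;y_1,y_2,y_3)=x\,(y_1^{-1}y_1)(y_2^{-1}y_2)(y_3^{-1}y_3),
\]
and $v$ with four such factors. The term $m(y,y,x)$ is handled symmetrically. This covers all finite semilattices of groups. Like Willard's algebra, they have a semilattice quotient with Mal'tsev blocks, so that structure alone is not an obstruction.

\end{document}
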